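# Asynchronous Client Collaboration in PACE: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—PACE is an asynchronous method for collaboration-based personalized federated learning. Its main theorem asserts that a learning rate of order $1/\sqrt T$ brings the average squared local gradient down to $O(1/\sqrt T)$ in $T$ rounds. We show that this theorem is false as stated, so it cannot be proved at full strength. For two clients with convex losses and exact gradients, all its hypotheses hold, yet the average stays constant for every small learning rate. We then prove a corrected bound by tracking one potential through the four operations of the algorithm. We keep the original smoothness, gradient and heterogeneity assumptions, and treat plain SGD steps, cosine or norm-based similarity, and schedules independent of the gradient noise. No bound on staleness is needed. For losses bounded below and a fixed heterogeneity constant, the $O(1/\sqrt T)$ rate is recovered with a staleness exponent of order $\log T$ and a multicast threshold of order $T$.**

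***Index Terms*—Personalized Federated Learning, Asynchronous Federated Learning, Convergence Analysis**

## I. Introduction

In collaboration-based personalized federated learning (Co-PFL), each client trains its own model and borrows from peers whose models resemble it. PACE, due to Liu, Zhou, Gao, Kang and Tong [1], does this without waiting for slow clients. The server keeps one buffer per client and mixes each arriving model into the other buffers. An arrival of staleness $\tau$ is discounted by $(1+\tau)^{-a}$, and a multicast refreshes clients whose total squared staleness exceeds a threshold $\Omega$.

Theorem 1 of [1] claims an $O(1/\sqrt T)$ rate for this procedure, with no condition on $a$ or $\Omega$. Its proof charges $O(\eta^2)$ to the loss for each aggregation, where $\eta$ is the learning rate. However, aggregation moves a model by $O(\eta)$, and such a move can change the loss at first order. That is enough to cancel all the progress of local training.

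In this paper we show that the cancellation does occur. We therefore cannot prove the theorem at its printed strength, and we give a short proof of a corrected statement instead. The proof rests on two observations. *(i) An upload is a swap.* The client and the server exchange models, so the sum of the two losses does not change. *(ii) Buffer drift can be paid for as it arises.* Two distance terms added to this sum remove the need to expand a buffer into its history.

The results are the following.

- We give a two-client counterexample to both the inequality and the rate in [1, Theorem 1]. It covers every fixed $a\ge0$ and every $\Omega\ge8$ (Theorem 1).
- We prove a corrected inequality under the assumptions of [1], for plain SGD steps, cosine or norm-based similarity, and noise-independent schedules (Theorem 2). Its aggregation term is of first order in $\eta$.
- In that setting, with losses bounded below and a fixed heterogeneity constant, we obtain the $O(1/\sqrt T)$ rate for suitable $a=\Theta(\log T)$ and $\Omega=\Theta(T)$ (Corollary 1). The logarithmic growth of $a$ cannot be avoided in this result.

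## II. Related Work

**Personalized Federated Learning.** Two lines of work bear on our results. *(i) Graph-based aggregation.* pFedGraph [2] infers collaboration weights from a quadratic program, which PACE inherits. FedAMP [3] uses peer weights proportional to a step size and proves convergence for a regularized joint objective. *(ii) Bias from collaboration.* Chayti et al. [4] analyze weighted gradient averaging. Their bound contains a bias quadratic in the collaboration weight, and they observe that the best weight vanishes as the horizon grows.

The idea that fixed collaboration weights leave a bias is thus known. Our counterexample exhibits this bias under the actual update rules and hypotheses of PACE.

**Asynchronous Federated Learning.** FedAsync [5] analyzes a single global model under bounded delay. Mishchenko et al. [6] treat asynchronous SGD under arbitrary delays. The closest work is [1], whose proof is the only one we know for PACE. It combines a descent lemma, an expansion of each buffer into earlier uploads, and an aggregation lemma imported from [7]. The expansion omits the staleness discount, and the proof does not treat multicast.

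We retain only the descent step, which is standard [8], and we cover both the discount and multicast. Our bookkeeping follows the potential method of amortized analysis [9].

## III. Preliminary and Problem

### A. PACE

There are $n$ clients, with losses $F_i:\mathbb R^d\to\mathbb R$ and weights $p_i>0$ summing to one. Client $i$ has a working model $x_i$ and a server buffer $\phi_i$. For the analysis we also record its last upload $\theta_i$ and its last download $z_i$. All four start at $\theta_i^0$.

Row $i$ of the collaboration matrix is

$$
W_i=\arg\min_{w\ge0,\ \sum_jw_j=1}\ \sum_j(w_j-p_j)^2+\gamma\sum_jw_j\,s(\phi_i,\phi_j), \tag{1}
$$

where $\gamma\ge0$ and $s$ is the negative cosine, the $L_1$ distance or the $L_2$ distance. Every row is computed at the start, and a running sum $S_i$ is set to $W_{ii}$.

The staleness $\tau_i$ is the current round minus the round of client $i$'s last download. Initialization counts as a download in round $-1$. Each round $t=0,\dots,T-1$ consists of the following operations, in order.

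- *Local steps.* Clients take some steps $x_i\leftarrow x_i-\eta g_i(x_i)$, where $g_i$ is a stochastic gradient. A client takes at most $E$ steps per download.
- *Upload.* One client $i=i(t)$ arrives, with staleness $\tau(t)\ge1$. It downloads its buffer, and its working model becomes the new buffer. Simultaneously,
$$
(x_i,z_i,\phi_i,\theta_i)\leftarrow(\phi_i,\phi_i,x_i,x_i). \tag{2}
$$
The server then recomputes $W_i$ and resets $S_i\leftarrow W_{ii}$.
- *Buffer updates.* For each $j\ne i$, the server sets $S_j\leftarrow S_j+W_{ji}$ and then, with $a\ge0$,
$$
\phi_j\leftarrow(1-\alpha_{ij})\phi_j+\alpha_{ij}\theta_i,\qquad \alpha_{ij}=(1+\tau(t))^{-a}\,\frac{W_{ji}}{S_j}. \tag{3}
$$
- *Multicast.* Subject to its bandwidth budget, the server may select a group with $\sum_j\tau_j^2>\Omega$. Each member receives a *delivery* $(x_j,z_j)\leftarrow(\phi_j,\phi_j)$.

This is Algorithm 1 of [1], with local training modeled as in its convergence proof. The algorithm also adds a regularizer $\lambda s(x_i,z_i)$ to the local loss, which that proof leaves out. Theorem 1 below holds for every $\lambda$, and Remark 1 adds the regularizer to Theorem 2.

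The order of the operations is arbitrary but fixed in advance. A random order independent of the gradient noise is handled by conditioning on it.

### B. Assumptions

The first four assumptions are those of [1]. Expectations in them are conditional on the past.

**Assumption 1.** *(Smoothness) Each $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 2.** *(Unbiasedness) $\mathbb E\,g_i(x)=\nabla F_i(x)$.*

**Assumption 3.** *(Gradient bound) $\|g_i(x)\|\le G$.*

**Assumption 4.** *(Variance bound) $\mathbb E\|g_i(x)-\nabla F_i(x)\|^2\le\sigma^2$.*

Definition 1 of [1] further bounds the distance between two client updates by $\delta\eta EG$ divided by their collaboration weight. We need this only between an arriving model and each client's last upload, with initial models counted as uploads.

**Assumption 5.** *(Update heterogeneity) Just before any upload by a client $i$, we have $W_{ji}\|x_i-\theta_j\|\le\delta\eta EG$ for every $j$, including $j=i$.*

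### C. The Printed Theorem

Let $U_i^t$ index the steps of client $i$ in round $t$, and let $x_i^{t,e}$ be the model before step $e$. Put

$$
\Gamma_T=\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^np_i\sum_{e\in U_i^t}\mathbb E\|\nabla F_i(x_i^{t,e})\|^2 .
$$

Theorem 1 of [1] asserts that

$$
\Gamma_T\le\frac{\Delta/T+\delta\eta^2EGW'+LE\eta^2\sigma^2/n^2}{\eta-L\eta^2/2}, \tag{4}
$$

and hence that $\Gamma_T=O(1/\sqrt T)$ when $\eta$ is of order $1/\sqrt T$. Here $\Delta$ is the expected decrease of $\sum_ip_iF_i(x_i)$ over the run. Also, $W'=\frac1T\sum_t1/\overline W_{i(t)}$, where $\overline W_i$ is the mean of the weights summed in $S_i$ when client $i$ arrives.

The printed left side has no sum over $i$. We restore it from Eq. (24) of [1], and our counterexample works with or without it.

TABLE I: Main notation.

| Notation | Meaning |
|---|---|
| $x_i;\ \phi_i$ | working model; server buffer |
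| $\theta_i;\ z_i$ | last upload; last download |
| $S_i$ | weight accumulated by buffer $i$ |
| $a;\ \Omega$ | staleness exponent; multicast threshold |
| $M$ | total number of multicast deliveries |
| $K$ | weighted steps per round, $\frac1T\sum_{t,i}p_i\lvert U_i^t\rvert$ |

## IV. Analysis

### A. Failure of the Printed Theorem

We let two clients pull in opposite directions while their buffers hold them together.

**Theorem 1.** *(Counterexample) Fix $a,\gamma,\lambda\ge0$, $E\ge1$, $\Omega\ge8$ and $\mu\in(0,1]$, and put $\alpha=3^{-a}/2$. There is a two-client instance with nonnegative convex losses, cosine similarity and staleness at most $2$ that has the following property. For every $T\ge1$ and every $0<\eta\le\alpha/(\mu E)$, Assumptions 1–5 hold with $L=G=1$, $\sigma=0$ and $\delta=\mu/\alpha$, and*

$$
W'=2,\qquad |\Delta|\le\eta E\mu^2/\alpha,\qquad \Gamma_T=E\mu^2/2 . \tag{5}
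$$

*In particular, both (4) and the claimed rate are false.*

*Proof.* Let $h$ be the Huber loss, so $h(v)=v^2/2$ for $|v|\le1$ and $h(v)=|v|-1/2$ otherwise. Take $d=1$, $p_1=p_2=1/2$, exact gradients, and

$$
F_1(x)=\mu h(x-4),\qquad F_2(x)=\mu h(x),\qquad \theta_1^0=\theta_2^0=2 .
$$

Assumptions 1–4 hold. Client 1 uploads in even rounds and client 2 in odd rounds, each taking $E$ steps in the round of its upload. Since $\tau_1^2+\tau_2^2\le8$, no multicast occurs.

On $[1,3]$ we have $F_1'=-\mu$, $F_2'=\mu$ and $s\equiv-1$. While the models stay there, the regularizer has zero gradient and (1) gives $W_{ij}=1/2$. We compute the run with these values and check that it never leaves $[1,3]$, which shows that it is the true run.

Put $b=\eta E\mu$ and $R=b/\alpha\le1$. Let $y_t$ be the upload in round $t$, and let $u_t=(-1)^t(y_t-2)$. The coefficient in (3) is $\alpha_0=2^{-a}/2$ in round $0$ and $\alpha$ in every later round. Thus

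$$
u_0=u_1=u_2=b,\qquad u_3=(1-\alpha_0)b,
$$

and these four values lie in $[0,R]$.

The client arriving in round $t\ge2$ downloads $(1-\alpha)y_{t-2}+\alpha y_{t-1}$ and moves it by $(-1)^tb$ before its next upload. Hence

$$
u_{t+2}=(1-\alpha)u_{t-2}-\alpha u_{t-1}+b . \tag{6}
$$

If $u_{t-2},u_{t-1}\in[0,R]$, the right side lies between $-\alpha R+b=0$ and $(1-\alpha)R+b=R$. By induction, every upload lies in $[2-R,2+R]\subseteq[1,3]$. So does every buffer, as a convex combination of uploads and the initial model. So does every local iterate, which lies between a download and the following upload.

Any two models in the entire run therefore differ by at most $2R=\delta\eta EG/W_{ij}$. This gives Assumption 5, and it gives Definition 1 of [1] for all pairs of updates. Moreover, $|\Delta|\le\mu R$ and $W'=2$. Each round has $E$ steps of weight $1/2$ and squared gradient $\mu^2$, which proves (5).

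Finally, for $\eta<2$ the right side of (4) is at most

$$
\frac{E\mu}{\alpha}\cdot\frac{\mu/T+2\eta}{1-\eta/2}. \tag{7}
$$

This tends to zero as $\eta\to0$ and $T\to\infty$, whereas $\Gamma_T$ is constant. □

**Where the Original Proof Fails.** In this run, local training lowers $\sum_ip_iF_i(x_i)$ by $\eta E\mu^2/2$ per round. The sum stays bounded, so downloads raise it by the same amount on long-run average. Lemma 3 of [1] allows an increase of only $2\delta\eta^2E$, and is therefore false.

**Other Readings.** Keeping only $i=i(t)$ on the left of (4) does not change its value here. Keeping one fixed client halves it for even $T$. One could force (4) by enlarging $\delta$ to order $1/\eta$, but the bound would then no longer tend to zero.

### B. A Corrected Bound

We need one property of the collaboration weights.

**Claim 1.** *(Self-weight) At all times, $S_i\ge W_{ii}\ge p_i$.*

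*Proof.* The first inequality holds by construction. Suppose that (1) returns $W_{ii}<p_i$. Then $W_{ij}>p_j$ for some $j$. Moving weight from $j$ to $i$ changes the objective at the rate

$$
2(W_{ii}-p_i)-2(W_{ij}-p_j)+\gamma\big(s(\phi_i,\phi_i)-s(\phi_i,\phi_j)\big).
$$

This is negative because $s(\phi_i,\phi_i)\le s(\phi_i,\phi_j)$, contradicting optimality. □

Two quantities replace $\Delta$ and $W'$. The first is $\Delta_H$, the expected decrease over the run of

$$
H=\sum_ip_i\big(F_i(x_i)+F_i(\phi_i)\big).
$$

The second measures how much mixing takes place:

$$
\Lambda=\frac1T\,\mathbb E\sum_{t=0}^{T-1}(1+\tau(t))^{-a}\sum_{j\ne i(t):\ W_{j,i(t)}>0}\frac{p_j}{S_j}\ \le\ (n-1)2^{-a}. \tag{8}
$$

Here $W$ and $S_j$ have the values used in (3) in round $t$. The inequality follows from Claim 1 and $\tau(t)\ge1$.

**Theorem 2.** *(Corrected convergence bound) In the setting of Sec. III-A, let Assumptions 1–5 hold and let $0<\eta<2/L$. Then*

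$$
\Gamma_T\le\frac{\Delta_H/T+\eta EG^2\big(4\delta\Lambda+(1+\delta)M/T\big)+L\eta^2\sigma^2K/2}{\eta-L\eta^2/2}. \tag{9}
$$

The proof is in Appendix A. The term containing $M$ is absent when there is no multicast, which is the only case the proof in [1] considers. Since $W'\ge1$, the mixing term $4\delta\eta EG^2\Lambda$ is at most the printed term $\delta\eta^2EGW'$ whenever $2^a\ge4(n-1)G/\eta$.

### C. Recovering the Rate

The rate returns if $a$ and $\Omega$ are tuned to the horizon, as $\eta$ already is.

**Corollary 1.** *(Rate with tuned hyperparameters) In the setting of Sec. III-A, let $T\ge n$ and $\eta=1/(L\sqrt T)$. Suppose that the run satisfies Assumptions 1–5, that $\Delta_*=\sum_ip_i(F_i(\theta_i^0)-\inf F_i)$ is finite, and that*

$$
\min\{2^a,\sqrt\Omega\}\ge n^2(1+\delta)\sqrt T . \tag{10}
$$

*Then*

$$
\Gamma_T\le\frac{4L\Delta_*+10EG^2+3E\sigma^2}{\sqrt T}. \tag{11}
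$$

The proof is in Appendix B. Condition (10) is a real restriction. It makes every mixing coefficient at most $1/\sqrt T$, and the experimental settings of [1] do not meet it.

## V. Worked Examples

### A. The Reported Hyperparameters

The experiments of [1] use $a=\gamma=1.5$, $\lambda=0.01$, $\Omega=2500$, $E=5$ and $T=2000$, with $\eta=0.01$ for the convolutional models. Theorem 1 applies to these values with $\mu=1$, because $\alpha/E>0.019$. The left side of (4) is then $2.5$, while by (7) the right side is below $1.08$.

### B. Impact of $a$

Take $\mu=\alpha$ in Theorem 1. For all $a\ge0$, $\eta\le1/E$ and $\Omega\ge8$, we then have $L=G=\delta=1$, $\sigma=0$, $\Delta_*\le1$ and

$$
\Gamma_T=E\,9^{-a}/8 .
$$

A bound $C/\sqrt T$ that is uniform over instances with these constants therefore requires $a\ge\frac14\log_3T-O(1)$. Corollary 1 asks for $a\ge\frac12\log_2T+O(1)$. The logarithmic order is thus optimal, although we do not determine the best constant.

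### C. The Noise Term

With equal weights and $E$ steps per round, the noise term in (9) is $LE\eta^2\sigma^2/(2n)$. For $n\ge3$ it cannot be lowered to the term $LE\eta^2\sigma^2/n^2$ of (4), because (9) can hold with equality.

To see this, take $F_i(x)=h(x-4i)$, $\theta_i^0=4i$, $p_i=1/n$, and $g_i=F_i'\pm1$ with independent fair signs. Thus $L=\sigma=1$ and $G=2$. Let $\eta\le1$, $s(x,y)=|x-y|$, $\gamma=1$ and $\lambda=0$. Clients upload cyclically, each taking $E$ steps in its own round, and $\Omega\ge n^3$ rules out multicast.

A step sends $v=x_i-4i\in[-1,1]$ to $(1-\eta)v\mp\eta\in[-1,1]$. While all models lie in these intervals, different clients are at distance at least $2$. At the $i$th vertex of the simplex, the objective in (1) then has partial derivative $2-2/n$ in coordinate $i$ and at least $2-2/n$ in the others. That vertex is therefore optimal.

By induction, $W$ is always the identity and the models stay in their intervals. Hence $\Lambda=M=0$, and Assumption 5 holds with $\delta=1/(\eta E)$. Only local steps change $H$, each by exactly $p_i\big(-(\eta-\eta^2/2)v^2+\eta^2/2\big)$ in conditional expectation. Summing gives equality in (9).

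## VI. Conclusion

The convergence theorem of PACE fails as printed because aggregation can cost as much as local training gains. For plain SGD steps and noise-independent schedules, a single potential gives a corrected bound that covers staleness discounting and multicast. Under the conditions of Corollary 1, which weaken collaboration as $T$ grows, this bound yields the $O(1/\sqrt T)$ rate. These results concern stationarity of the training losses and do not contradict the test accuracies reported in [1].

## Appendix

### A. Proof of Theorem 2

*Proof.* Assumptions 2 and 3 give $\|\nabla F_i\|\le G$, so each $F_i$ is $G$-Lipschitz. Put $\rho=\delta\eta EG$ and

$$
r_i=\|\phi_i-\theta_i\|,\qquad q_i=\max\{p_i\|\phi_i-z_i\|-\rho,\ 0\}.
$$

The potential is

$$
\Phi=H+G\sum_i(2p_ir_i+q_i). \tag{12}
$$

Initially $\Phi=H$, and $\Phi\ge H$ at all times. We bound the change of $\Phi$ under each operation. A superscript $+$ marks a value after the operation.

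**Local step by client $i$.** Only $F_i(x_i)$ changes. Assumption 1 gives

$$
F_i(x_i-\eta g_i)\le F_i(x_i)-\eta\langle\nabla F_i(x_i),g_i\rangle+\tfrac{L\eta^2}{2}\|g_i\|^2 .
$$

By Assumptions 2 and 4, conditionally on the past,

$$
\mathbb E\,\Phi^+-\Phi\le-p_i\big(\eta-\tfrac{L\eta^2}{2}\big)\|\nabla F_i(x_i)\|^2+p_i\tfrac{L\eta^2\sigma^2}{2}. \tag{13}
$$

**Upload by client $i$.** The swap (2) preserves $H$ and gives $r_i^+=0$. Claim 1 and Assumption 5 with $j=i$ give $p_i\|x_i-\theta_i\|\le\rho$. Hence

$$
p_i\|\phi_i^+-z_i^+\|=p_i\|x_i-\phi_i\|\le\rho+p_ir_i .
$$

It follows that $q_i^+\le p_ir_i$, and so

$$
\Phi^+\le\Phi . \tag{14}
$$

**Update of buffer $j$ by client $i$.** Let $\ell=\|\theta_i-\theta_j\|$. The buffer moves by $\alpha_{ij}\|\theta_i-\phi_j\|\le\alpha_{ij}(\ell+r_j)$. Thus $H$ and $Gq_j$ each grow by at most $Gp_j\alpha_{ij}(\ell+r_j)$. Convexity of the norm gives $r_j^+-r_j\le\alpha_{ij}(\ell-r_j)$. When these bounds are combined in (12), the terms in $r_j$ cancel:

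$$
\Phi^+-\Phi\le4Gp_j\alpha_{ij}\ell\le4G\rho\,(1+\tau(t))^{-a}\frac{p_j}{S_j}. \tag{15}
$$

The last step uses (3) and the bound $W_{ji}\ell\le\rho$ from Assumption 5. If $W_{ji}=0$, then $\Phi$ does not change.

**Delivery to client $j$.** Here $r_j$ is unchanged and $q_j^+=0$. The client has taken at most $E$ steps from $z_j$, so $\|x_j-z_j\|\le\eta EG$. Thus $H$ grows by at most

$$
Gp_j\|\phi_j-x_j\|\le G(q_j+\rho+\eta EG),
$$

and therefore

$$
\Phi^+-\Phi\le(1+\delta)\eta EG^2 . \tag{16}
$$

**Summation.** The expected total change of $\Phi$ is at least $-\Delta_H$. Adding (13)–(16) over the run and taking expectations gives

$$
-\Delta_H\le-\big(\eta-\tfrac{L\eta^2}{2}\big)T\,\Gamma_T+\tfrac{L\eta^2\sigma^2}{2}KT+4G\rho\Lambda T+(1+\delta)\eta EG^2M .
$$

Rearranging yields (9). □

**Remark 1.** *(Regularizer)* Suppose that local steps also use the gradient of $\lambda s(\cdot,z_i)$, and that its norm is at most $\kappa$ along the run. Such a step is a plain step followed by a move of length at most $\eta\kappa$. This adds at most $p_i\eta\kappa G$ to (13) and $\eta E\kappa G$ to (16). Hence (9) holds with $\eta\kappa G(K+EM/T)$ added to its numerator.

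### B. Proof of Corollary 1

*Proof.* The stalenesses of a client at its successive downloads are the gaps between those downloads, so they sum to at most $T$. In each multicast, the stalenesses of the recipients sum to more than $\sqrt\Omega$. There are therefore at most $nT/\sqrt\Omega$ multicasts, and (10) gives

$$
M\le n^2T/\sqrt\Omega\le\sqrt T/(1+\delta).
$$

By (8) and (10), $\delta\Lambda\le1/\sqrt T$. Hence $4\delta\Lambda+(1+\delta)M/T\le5/\sqrt T$.

There are $n+T+M\le3T$ downloads, each followed by at most $E$ steps, so $K\le3E$. Finally, $\Delta_H\le2\Delta_*$ and $\eta-L\eta^2/2\ge\eta/2$. Substituting these bounds into (9) gives (11). □
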